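# Instance Optimal Supervised Learning on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives points drawn uniformly from the unit sphere of $\mathbb R^d$, each carrying one of $q$ labels, and must predict the label of a new point. Nothing is assumed about how labels depend on points. Can one algorithm do as well, on every target, as the best rotation-invariant algorithm designed for that target? The competitors include every fully connected network trained by gradient descent from a Gaussian initialization, and an oracle that knows the target exactly up to a rotation.

We show that the answer changes sharply at $n=d\log_q d$ examples. Below this threshold, one learner matches all $n$-example competitors up to vanishing error, using $n+o(d)$ examples. Above it, every learner is no better than guessing on some target that the oracle learns almost perfectly, even if the learner has polynomially more data. More generally, for $n\le d^{1+c}$, roughly $n+q^{n/d}$ examples suffice to match the oracle, and the exponent is optimal. The main tool is a structure theorem: a rotation-invariant learner with $n$ examples can use only the part of the target that is explained by $\mathrm{poly}(n/d,\log d)$ linear forms.

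## 1 Introduction

How many examples does one save by knowing what kind of function is being learned? The choice of an architecture, an activation or a kernel expresses such knowledge. Many of the resulting algorithms are *rotation invariant*: their predictions do not change when all training and test inputs are rotated together. The most that such an algorithm can have built into it is a complete description of the target up to rotation.

Two examples show how much the value of that description can vary.

**Example 1.** The label is a noisy halfspace, and the noise rate is an unknown smooth function of the margin. The direction has $d$ degrees of freedom, while the noise profile can be approximated with a few numbers. One expects that knowing the profile saves a negligible fraction of the data.

**Example 2.** Cut the sphere into $M$ parallel slabs and give each slab a random binary label. A learner that knows the table of labels only has to find the direction, and about $d\log_2M$ examples suffice. A learner without the table needs on the order of $M$ examples, even if it is told the direction.

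A general target may depend on every coordinate and oscillate at every scale. Nevertheless, we show that Example 2 is essentially the worst case. Let $opt(f,n)$ be the least risk on target $f$ of any rotation-invariant learner with $n$ examples, where the learner may be chosen knowing $f$. The loss is any function with values in $[0,1]$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $q\ge2$ and $\delta\in(0,1)$ there is a $C$ such that, for $d\ge C$, $n\le d^{1+c}$ and $\epsilon\in[d^{-c},1/2]$, one algorithm uses at most*
$$(1+\epsilon)\,n+q^{(1+\delta)n/d}\Big(\frac{\log d}{\epsilon}\Big)^{C}$$
*examples and has risk at most $opt(f,n)+\epsilon$ on every target $f$.*

The exponent $n/d$ cannot be reduced by any constant factor.

**Theorem 2.** *For every $q\ge 2$ and $\delta,\epsilon\in(0,1)$ there is a $C$ such that the following holds for $d\ge C$, $n\ge Cd$ and the zero-one loss. Every learner that uses at most $q^{(1-\delta)n/d}$ examples has risk at least $opt(f,n)+1-\frac1q-\epsilon$ on some target $f$.*

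Together, the two theorems locate the threshold.

**Corollary 1.** *Fix $q$ and $\delta\in(0,1)$, and let $d\to\infty$.*

1. *If $n\le(1-\delta)\,d\log_qd$, one learner with $n+d^{1-\gamma}$ examples has risk at most $opt(f,n)+d^{-\gamma}$ on every target, where $\gamma=\gamma(q,\delta)>0$.*
2. *If $n\ge(1+\delta)\,d\log_qd$, every learner with at most $n^{1+\delta/2}$ examples has zero-one risk at least $opt(f,n)+1-\frac1q-o(1)$ on some target.*

The first case contains the whole proportional regime $n=O(d)$. In that regime, no knowledge of the link function, the number of relevant directions, the smoothness or the label noise is worth more than $o(d)$ examples and $o(1)$ risk.

Our structure theorem also limits what rotation-invariant algorithms can learn.

**Proposition 1.** *For every target $f$, every $n$ and every $\epsilon\in(0,1/2]$, there is a subspace $V$ of dimension at most $C_q\big((n/d+\log(d/\epsilon))/\epsilon\big)^9$ with the following property. For every loss, some predictor that depends only on the projection of $x$ onto $V$ has risk at most $opt(f,n)+\epsilon$.*

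We assume nothing about the target, but we do assume uniform inputs and finitely many labels. Some restriction on the inputs is necessary.

**Example 3.** Let the inputs be standard Gaussian, and let the label be an arbitrarily complicated function of $|x|$. An oracle that knows the target up to rotation needs no examples. No sample size lets a single learner match it on all such targets.

Our results concern sample size only, and the algorithm is not computationally efficient. We also do not determine whether the term $\epsilon n$ in Theorem 1 can be reduced.

### 1.1 Our Approach

Think of the oracle as facing the target $f\circ O$ for a random rotation $O$. It predicts by averaging $f\circ O$ over its posterior. There are only $q^n$ possible label sequences, so this posterior typically has density at most about $q^n$. We therefore call two targets close if their averages are close under *every* distribution on rotations with such a density.

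The first step is to show that, in this weak sense, there are few targets up to rotation. Smoothness arguments do not suffice, because near the threshold the oracle can resolve oscillations of frequency polynomial in $d$. We show that, at all frequencies simultaneously, only a small number of directions matter. Within those directions, a volume computation shows that the oracle distinguishes only about $q^{n/d}$ locations. This gives a finite list of candidate targets, each described by about $q^{n/d}$ bits.

The second step is to show that a close candidate can stand in for the truth. The candidate may be far from the true target in every $L^p$ norm, so its likelihood may be badly misspecified. We replace the true likelihood by the candidate's, one example at a time. At each replacement, the other examples define a measure on rotations of bounded density, which is exactly what our notion of closeness controls. A validation sample then selects a good candidate.

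### 1.2 Related Work

Comparing with an oracle that knows the instance up to a symmetry goes back to Robbins's compound decision problem [20]. For discrete distributions known up to relabeling, the benchmark is attained by Valiant and Valiant [23] in $\ell_1$ distance and by Orlitsky and Suresh [19] in relative entropy.

**Optimality among rotation-invariant algorithms.** The closest earlier result is Dicker's [7]. For linear targets with isotropic Gaussian inputs and Gaussian noise, he shows that adaptive ridge regression is asymptotically optimal among orthogonally equivariant estimators. Recent work on linear targets with general covariance compares particular algorithms instance by instance [14, 25], or attains the risk of the best spectral filter [16]. For nonlinear targets with a fixed number of relevant directions and a *known* link, optimal errors in the proportional regime are computed in [3, 5]. We are not aware of an earlier learner that matches the rotation-invariant optimum on arbitrary targets, even for $n=\Theta(d)$.

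**Limits of rotation invariance.** Fully connected networks trained by gradient descent from an isotropic initialization are rotation invariant. This fact yields lower bounds for sparse linear targets [12, 18, 24] and for nonlinear targets [1, 15]. Warmuth et al. [24] use the same reduction to a randomly rotated problem that we do. Proposition 1 applies to every target and places no restriction on the algorithm beyond invariance.

**Techniques.** Our cover is built by the weak regularity argument of Frieze and Kannan [11], in the boosting form of Trevisan, Tulsiani and Vadhan [21]. Replacing one example at a time is Lindeberg's method. Passing from cumulative logarithmic loss to prediction is standard [26]. Bounding an averaging operator through the dimension of a representation is familiar from quasirandom groups [13]. Theorem 3 below is in the spirit of Friedgut's junta theorem [10] and of the level-$d$ inequalities on compact groups [9], though it assumes no bound on total influence or degree.

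### 1.3 Definitions

Let $S$ be the unit sphere of $\mathbb R^d$ with the uniform probability measure. For functions on $S$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(S)$. For matrices, $\|\cdot\|$ is the operator norm. Densities on the orthogonal group $O(d)$ are taken with respect to Haar probability measure $dO$. Unless stated otherwise, $C$ denotes a constant that depends only on $q$ and $\delta$ and may change from line to line.

**Definition 1.** A *target* is a measurable map $f=(f_y)_{y\in[q]}$ from $S$ to the probability simplex. An example is a pair $(x,y)$ with $x$ uniform and $y\sim f(x)$. A *loss* is a map $\ell:\mathcal A\times[q]\to[0,1]$, where $\mathcal A$ is a finite set of any size. The *risk* of a learner is its expected loss on a fresh example.

An invariant learner has the same risk on $f$ and on every $f\circ O$. Conversely, any learner becomes invariant if it first applies a Haar rotation to all its inputs. Hence $opt(f,n)$ is the Bayes risk when the target is $f\circ O$ with $O$ Haar distributed. It is nonincreasing in $n$.

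**Definition 2.** A nonnegative measure $\nu$ on $O(d)$ is *$\alpha$-spread* if its mass $|\nu|$ is at most $1$ and its density is at most $e^{\alpha d}$. For $h\in L^2(S)$, let
$$T_\nu h(x)=\int h(Ox)\,d\nu(O),\qquad \|h\|_{(\alpha)}=\sup_{\nu\ \alpha\text{-spread}}\|T_\nu h\|.$$
For targets, $\|f-g\|_{(\alpha)}=\sum_y\|f_y-g_y\|_{(\alpha)}$.

Each $T_\nu$ is a contraction, and $\|\cdot\|_{(\alpha)}$ is invariant under rotations. For a subspace $V$, let $E_V$ denote conditional expectation given the projection onto $V$. Equivalently, $E_V$ averages over the orthogonal maps that fix $V$ pointwise.

We use four standard facts.

**Fact 1** (see [4, 6]). *$L^2(S)$ is the orthogonal sum of the spaces $H_j$ of spherical harmonics. Each $H_j$ is an absolutely irreducible representation of $O(d)$, of dimension at least $\binom{j+d-2}{d-2}$, on which the Laplacian $\Delta$ equals $-j(j+d-2)$. If $|h|\le1$, then $|\nabla e^{s\Delta}h|^2\le1/(2s)$ everywhere.*

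**Fact 2** ([22]). *Let $Y_j$ be $d_1\times d_2$ matrices and $g_j$ independent standard normals. Then $\Pr[\|\sum_jg_jY_j\|\ge r]\le(d_1+d_2)e^{-r^2/2\sigma^2}$, where $\sigma^2=\max(\|\sum_jY_jY_j^\top\|,\|\sum_jY_j^\top Y_j\|)$.*

**Fact 3** ([8]). *For $j\le d-4$ and $x$ uniform on $S$, the projection of $\sqrt d\,x$ onto a fixed $j$-dimensional subspace is within total variation distance $2(j+3)/(d-j-3)$ of a standard Gaussian.*

**Fact 4** (Wilks's distribution; see [2, 17]). *Let $Q$ be the top left $k\times k$ block of a Haar matrix in $O(d)$, with $2k\le d$. Then $\det(I-Q^\top Q)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{d-k+1-i}2,\frac k2\big)$ variables, $i=1,\dots,k$.*

## 2 Covering the targets

This section describes the list of candidates. We begin with the structure theorem.

**Theorem 3.** *Let $\alpha\ge1$, $\epsilon\in(0,1/2]$ and $\Lambda=\alpha+\log(d/\epsilon)$. For every target $f$ there is a subspace $V$ of dimension at most $C_q(\Lambda/\epsilon)^9$ such that $\|f-E_Vf\|_{(\alpha)}\le\epsilon$.*

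The same subspace works for all $\alpha$-spread measures. To find it, we add directions greedily until no remaining direction is influential at any scale. We then move from $f$ to $E_Vf$ by heat flow along the rotations that fix $V$. Most infinitesimal rotations change $f$ so little that a measure of entropy $\alpha d$ cannot detect them. A matrix concentration bound shows that the others carry little of the total energy. The proof is in Appendix B.

Theorem 3 alone does not give a short list, because $E_Vf$ is still an arbitrary function of many variables. The next theorem, proved in Appendix C, counts how much of that function matters.

**Theorem 4.** *Let $d\ge C$, $1\le\alpha\le d^{1/100}$ and $\epsilon\in[d^{-1/100},1/2]$. There is a finite set $\mathcal G(\alpha,\epsilon)$ of targets with*
$$\log|\mathcal G(\alpha,\epsilon)|\le e^{(1+\delta)\alpha}\Big(\frac{\log d}{\epsilon}\Big)^C$$
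*such that every target $f$ satisfies $\|f\circ O-g\|_{(\alpha)}\le\epsilon$ for some $O\in O(d)$ and some $g\in\mathcal G(\alpha,\epsilon)$.*

It is essential that the cover is taken up to rotation. Specifying even one direction costs $\Omega(d)$ bits, which is already too many when $n=O(d)$.

## 3 Learning from the cover

Each candidate defines a Bayesian forecaster. We regularize it by adding a little label noise and by mixing with the model in which labels are uniformly random.

**Definition 3.** For a target $g$ and examples $(x_i,y_i)$, let
$$Z_t(g)=\int\prod_{i\le t}g_{y_i}(Ox_i)\,dO.$$
Given $\eta\in(0,1/2]$, put $\bar g=(1-\eta)g+\eta/q$ and $W_t(g)=\frac12\big(Z_t(\bar g)+q^{-t}\big)$. The forecast after $t$ examples is
$$p_t^g(y_{t+1}\mid x_{t+1})=W_{t+1}(g)/W_t(g).$$
The predictor $a_t^g(x)$ is an action minimizing $\sum_y\ell(a,y)\,p^g_t(y\mid x)$, with ties broken in a fixed order.

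These predictors are rotation invariant. The next lemma shows that closeness in the sense of Definition 2 is all that they need.

**Lemma 1.** *Let $N=n+m$ and $e^{\alpha d}\ge q^N$, and suppose $\|f\circ O-g\|_{(\alpha)}\le\eta^2$ for some $O$. If $t$ is uniform in $\{n,\dots,N-1\}$, then the risk of $a_t^g$ on target $f$ is at most*
$$opt(f,n)+\sqrt{\frac{2\,(1+(q+2)\eta N)}{m}}.$$

> **Algorithm 1.**
>
> **Input:** Parameters $n,\epsilon,\delta$, a loss $\ell$, and examples.
>
> **Output:** A predictor.
>
> - Set $m=\lceil\epsilon n+16/\epsilon^2\rceil$, $N=n+m$, $\eta=\epsilon^3/(32(q+2))$ and $\alpha=1+(N/d)\log q$. Let $\mathcal G=\mathcal G(\alpha,\eta^2)$.
> - Choose $t$ uniformly in $\{n,\dots,N-1\}$. Draw $t$ examples and form $a_t^g$ for every $g\in\mathcal G$.
> - Draw $v=\lceil8\epsilon^{-2}\log(2|\mathcal G|)\rceil$ further examples, and return the $a_t^g$ with the least empirical loss on them.

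Appendix A proves Lemma 1 and deduces Theorem 1. Appendix D proves Theorem 2 by analyzing Example 2.

## A Proof of Theorem 1

### A.1 Replacing the likelihood one example at a time

*Proof of Lemma 1.* Rotating $f$ changes neither $opt(f,n)$ nor the risk of $a^g_t$. So we may assume that $\|f-g\|_{(\alpha)}\le\eta^2$, and that the examples come from $f\circ O$ with $O$ Haar. Given the inputs, the first $t$ labels then have law $Z_t(f)$. The Bayes forecast is $p^*_t=Z_{t+1}(f)/Z_t(f)$.

Since $f\le\bar f/(1-\eta)$, we have
$$\log\frac{Z_N(f)}{W_N(f)}\le\log2+2\eta N.\tag{1}$$

Now pass from $W_N(f)$ to $W_N(g)$ by replacing $\bar f$ with $\bar g$ in one factor at a time. When factor $i$ is replaced, let $w(O)\in[0,1]$ be the product of the other $N-1$ factors, and set
$$d\nu(O)=\frac{w(O)\,dO}{\int w+q^{-(N-1)}}.$$
This measure is $\alpha$-spread. It depends only on the other examples, so it is independent of $x_i$. The ratio of the values before and after the replacement is
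$$\frac{T_\nu\bar f_{y_i}(x_i)+(1-|\nu|)/q}{T_\nu\bar g_{y_i}(x_i)+(1-|\nu|)/q}.$$
The denominator is at least $\eta/q$. The logarithm of the ratio is therefore at most $\frac q\eta\sum_y|T_\nu(f_y-g_y)(x_i)|$. Its expectation is at most $\frac q\eta\|f-g\|_{(\alpha)}\le q\eta$.

Sum over $i$, add (1), and apply the chain rule for relative entropy:
$$\sum_{t=0}^{N-1}\mathbb E\,\mathrm{KL}(p^*_t\,\|\,p_t^g)=\mathbb E\log\frac{Z_N(f)}{W_N(g)}\le1+(q+2)\eta N.$$

Acting optimally for $p^g_t$ instead of $p_t^*$ increases the conditional expected loss by at most $\|p^*_t-p^g_t\|_1\le\sqrt{2\,\mathrm{KL}(p^*_t\|p^g_t)}$. Acting optimally for $p_t^*$ has risk $opt(f,t)$, which is at most $opt(f,n)$ for $t\ge n$. Averaging over the $m$ values of $t$ and applying Jensen's inequality proves the lemma. ∎

### A.2 Completing the proof

*Proof of Theorem 1.* We may assume $\epsilon\le\delta$, since replacing $\epsilon$ by $\min(\epsilon,\delta)$ affects only $C$. Take $c=1/1000$. For large $d$, the parameters $\alpha$ and $\eta^2$ of Algorithm 1 then satisfy the hypotheses of Theorem 4.

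So $\mathcal G$ contains a candidate $g$ to which Lemma 1 applies. Since $m\ge16/\epsilon^2$ and $N/m\le2/\epsilon$, its predictor has risk at most $opt(f,n)+\epsilon/2$. By Hoeffding's maximal inequality, the validation step adds at most $2\sqrt{\log(2|\mathcal G|)/(2v)}\le\epsilon/2$ in expectation.

Finally, $\alpha\le(1+\epsilon)(n/d)\log q+2$, so
$$N+v\le(1+\epsilon)n+q^{(1+\delta)^2n/d}(\log d/\epsilon)^C.$$
Running the argument with $\delta/3$ in place of $\delta$ gives the theorem. ∎

*Proof of Corollary 1.* For the first part, take $\epsilon=d^{-2\gamma}$ in Theorem 1. The number of examples beyond $n$ is at most
$$d^{1-2\gamma}\log_qd+d^{1-\delta^2+2\gamma C}\log^Cd,$$
which is at most $d^{1-\gamma}$ for small $\gamma$ and large $d$. For the second part, apply Theorem 2 with $\delta/8$ and arbitrarily small $\epsilon$. For large $d$, we have $q^{(1-\delta/8)n/d}\ge n^{1+\delta/2}$ throughout the stated range. ∎

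## B Proof of Theorem 3

In this appendix constants depend only on $q$. We prove the bound with $C\epsilon$ in place of $\epsilon$, which suffices after rescaling. If $d$ is at most the claimed dimension, take $V=\mathbb R^d$. So we may assume that $d$ exceeds a sufficiently large multiple of $(\Lambda/\epsilon)^9$. Put
$$\theta=(\epsilon/\Lambda)^2.$$

The proof has four parts. We remove extremely high frequencies, choose $V$, bound the energy of the exceptional rotations, and then run the heat flow.

### B.1 Removing the highest frequencies

Let $\nu$ be $\alpha$-spread with density $\rho$. The operator $T_\nu$ preserves each $H_j$. By Schur orthogonality and Bessel's inequality, its squared Hilbert–Schmidt norm on $H_j$ is at most
$$\frac{\int\rho^2}{\dim H_j}\le\frac{e^{\alpha d}}{(j/d)^{d-2}}.$$
This is at most $\epsilon^2$ when $j\ge j_0:=de^{3\alpha}/\epsilon$.

Let $s=\epsilon/(j_0(j_0+d))$. For $j<j_0$, the operator $1-e^{s\Delta}$ has norm at most $\epsilon$ on $H_j$. Hence $T_\nu(1-e^{s\Delta})$ has norm at most $\epsilon$ on all of $L^2(S)$.

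Since $E_V$ commutes with $e^{s\Delta}$, it now suffices to find one subspace $V$ such that
$$\|T_\nu(u-E_Vu)\|\le C\epsilon\tag{2}$$
for every $\alpha$-spread $\nu$ and each of the $q$ functions $u=e^{s\Delta}f_y$. These functions are smooth. They satisfy $|u|\le1$ and $|\nabla u|^2\le1/(2s)\le e^{C\Lambda}$.

### B.2 Choosing the subspace

For a subspace $V$, let $\mathfrak g$ be the space of antisymmetric matrices that vanish on $V$, with inner product $\frac12\operatorname{tr}(A^\top B)$. Write $a\wedge b=ab^\top-ba^\top$. If $(e_j)$ is an orthonormal basis of $V^\perp$, then the $e_i\wedge e_j$ with $i<j$ form an orthonormal basis of $\mathfrak g$. Define
$$L_Au(z)=\langle\nabla u(z),Az\rangle,\qquad\Delta_V=\sum_AL_A^2,\qquad u_t=e^{t\Delta_V}u,$$
where the sum is over any orthonormal basis of $\mathfrak g$.

Each $L_A$ is skew-adjoint. The operator $\Delta_V$ is the Casimir operator of $\mathfrak g$, so it commutes with $L_A$ for every $A\in\mathfrak g$. It acts as the unit-sphere Laplacian on each of the spheres obtained by fixing the projection onto $V$. When $\dim V\le d/2$, the projection onto its kernel is $E_V$, and its other eigenvalues are at most $-1$.

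Set $t_0=\epsilon^2s$ and $t_1=\log(1/\epsilon)$, so that $\log(2t_1/t_0)\le C\Lambda$. Then
$$\|u-u_{2t_0}\|^2\le2t_0\langle u,-\Delta_Vu\rangle\le\epsilon^2,\qquad\|u_{2t_1}-E_Vu\|\le\epsilon.\tag{3}$$

Define a quadratic form on $\mathfrak g$ by
$$\Gamma(A)=\int_{t_0/2}^{t_1}\|L_Au_t\|^2\,dt.$$
Its trace is $\int_{t_0/2}^{t_1}\langle u_t,-\Delta_Vu_t\rangle\,dt\le1/2$.

**Lemma 2.** *There is a subspace $V$ of dimension at most $C\Lambda/\theta^4$ such that, for each of the $q$ functions $u$ and every unit vector $e\perp V$,*
$$\sum_j\Gamma(e\wedge e_j)\le\theta^4.\tag{4}$$

*Proof.* Consider the potential
$$\Phi(V)=\sum_u\int_{t_0/2}^{t_1}\|e^{t\Delta_V}u\|^2\,\frac{dt}t\in[0,C\Lambda].$$
Let $V'=V+\mathbb Re$. The operators $\Delta_V$ and $\Delta_{V'}$ commute, and $\Delta_V-\Delta_{V'}=\sum_jL_{e\wedge e_j}^2$. On a joint eigenspace their eigenvalues are $-\lambda$ and $-\lambda'$ with $\lambda'\le\lambda$, and
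$$e^{-2t\lambda'}-e^{-2t\lambda}\ge2t(\lambda-\lambda')e^{-2t\lambda}.$$
Hence the term of $\Phi$ belonging to $u$ increases by at least $2\sum_j\Gamma(e\wedge e_j)$ when $V$ is replaced by $V'$.

Start from $V=\{0\}$ and repeatedly add a direction that violates (4). Each step raises $\Phi$ by more than $2\theta^4$, so there are at most $C\Lambda/\theta^4$ steps. ∎

Fix this $V$. Its dimension is at most $C\Lambda^9/\epsilon^8\le d/2$. Fix also one of the functions $u$.

### B.3 The heavy rotations carry little energy

Choose an orthonormal basis of $\mathfrak g$ that diagonalizes $\Gamma$. Call a basis element *heavy* if $\Gamma(A)>\theta/d$, and *light* otherwise. Let $A_1,\dots,A_r$ be the heavy elements. The trace bound gives $r\le d/(2\theta)$.

**Lemma 3.** $\sum_{a\le r}\Gamma(A_a)\le C\Lambda\theta$.

*Proof.* The matrix $B=\sum_aA_aA_a^\top$ has trace $2r\le d/\theta$. Let $\Pi$ project onto the span of its eigenvectors with eigenvalue greater than $\theta d$. The range of $\Pi$ lies in $V^\perp$ and has dimension at most $\theta^{-2}$.

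Let $Y(z)$ be the $d\times r$ matrix with columns $A_az$, and write $Y(z)=\sum_jz_jY_j$. Then
$$\sum_jY_jY_j^\top=B,\qquad\sum_jY_j^\top Y_j=2I.$$
Represent a uniform point $z$ as $g/|g|$ with $g$ standard Gaussian, and let $z'$ be the projection of $z$ onto $V^\perp$. Except with probability $e^{-\Omega(d)}$, we have $|g|^2\ge d/2$ and $|z'|^2\ge1/4$.

Apply Fact 2 to $Y(g)$ and to $(I-\Pi)Y(g)$. Here $\theta d\ge2$, and both $\log(d+r)$ and $\log(t_1/(\theta s))$ are at most $C\Lambda$. So, outside a set of measure at most $\theta s/t_1$,
$$|z'|^2\ge\tfrac14,\qquad\|Y(z)\|^2\le C\Lambda/\theta,\qquad\|(I-\Pi)Y(z)\|^2\le C\Lambda\theta.\tag{5}$$

Let $w$ be the projection of $\nabla u_t(z)$ onto $V^\perp\cap(z')^\perp$. For $A\in\mathfrak g$ we have $L_Au_t(z)=\langle w,Az\rangle$. Expanding the squares gives, for every unit vector $e\perp V$,
$$\sum_{i<j}(L_{e_i\wedge e_j}u_t)^2=|z'|^2|w|^2,\qquad\sum_j(L_{e\wedge e_j}u_t)^2\ge|z'|^2\langle w,e\rangle^2.\tag{6}$$

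Wherever (5) holds,
$$\sum_{a\le r}(L_{A_a}u_t)^2=|Y(z)^\top w|^2\le C\Lambda\theta\,|z'|^2|w|^2+\frac{C\Lambda}\theta|z'|^2|\Pi w|^2.$$
Integrate over $z$ and over $t\in[t_0/2,t_1]$.

- By (6), the first term contributes at most $C\Lambda\theta\operatorname{tr}\Gamma\le C\Lambda\theta$.
- By (6) and (4), applied to an orthonormal basis of the range of $\Pi$, the second term contributes at most $C\Lambda\theta^{-1}\cdot\theta^{-2}\cdot\theta^4=C\Lambda\theta$.
- Where (5) fails, the integrand is at most $|\nabla u_t|^2\le1/(2s)$, because $u_t$ is an average of rotated copies of $u$. This set contributes at most $\theta$. ∎

### B.4 Running the heat flow

We now prove (2). By approximation in $L^1$, we may assume that the density $\rho$ of $\nu$ is smooth and positive. Fix $\psi$ with $\|\psi\|=1$.

For a function $h$ on $S$, define $F[h](O)=\langle h\circ O,\psi\rangle$. Let $D_A$ denote differentiation along the curve $\tau\mapsto e^{\tau A}O$ in $O(d)$. Then $D_AF[h]=F[L_Ah]$. Put $\rho_t=\exp(t\sum_AD_A^2)\rho$. This semigroup is self-adjoint, so
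$$\langle T_\nu e^{t\Delta_V}h,\psi\rangle=\int\rho_t\,F[h]\,dO.$$

The entropy $\int\rho_t\log\rho_t$ lies in $[-1,\alpha d]$. Its derivative is $-J_t$, where $J_t=\int\sum_A(D_A\rho_t)^2/\rho_t$. Therefore
$$\int_0^\infty J_t\,dt\le\alpha d+1.\tag{7}$$

We split the derivative
$$\frac d{dt}\langle T_\nu u_{2t},\psi\rangle=2\sum_A\langle T_\nu e^{t\Delta_V}L_A^2u_t,\psi\rangle$$
into its light and heavy terms.

**Light terms.** The norm $\|L_Au_t\|=\|e^{t\Delta_V}L_Au\|$ is nonincreasing in $t$. So for $t\in[t_0,t_1]$ and every unit $A$ in the span of the light elements,
$$\|L_Au_t\|^2\le\frac{2\Gamma(A)}t\le\frac{2\theta}{t\,d}.$$
Since $|D_AF[u_t]|\le\|L_Au_t\|$ and $D_A$ is linear in $A$, we get $\sum_{A\text{ light}}(D_AF[u_t])^2\le2\theta/(t\,d)$ at every point of $O(d)$. Integration by parts then gives
$$\Big|\sum_{A\text{ light}}\int\rho_t\,D_A^2F[u_t]\Big|=\Big|\sum_{A\text{ light}}\int D_A\rho_t\cdot D_AF[u_t]\Big|\le\sqrt{\frac{2\theta J_t}{t\,d}}.$$
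By Cauchy–Schwarz and (7), the integral of this bound over $[t_0,t_1]$ is at most $C\sqrt{\theta\alpha\Lambda}\le C\epsilon$.

**Heavy terms.** Let $\phi_t=e^{t\Delta_V}T_\nu^*\psi$. By the spectral theorem, $\sum_A\|L_A\phi_t\|^2=\langle\phi_t,-\Delta_V\phi_t\rangle\le1/t$. Hence
$$\Big|\sum_{a\le r}\langle L_{A_a}^2u_t,\phi_t\rangle\Big|\le\Big(\frac1t\sum_{a\le r}\|L_{A_a}u_t\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz and Lemma 3, the integral of this bound over $[t_0,t_1]$ is at most $C\sqrt{\Lambda\cdot\Lambda\theta}=C\epsilon$.

Taking the supremum over $\psi$ shows that $\|T_\nu(u_{2t_0}-u_{2t_1})\|\le C\epsilon$. With (3), this proves (2), and hence Theorem 3. ∎

### B.5 Proof of Proposition 1

Draw $n$ examples from $f\circ O$ with $O$ Haar. The posterior $\nu$ of $O$ has density at most $1/Z_n(f)$. There are $q^n$ label sequences, so $\Pr[Z_n(f)<\epsilon q^{-n}/2]\le\epsilon/2$. Outside this event, $\nu$ is $\alpha$-spread for $\alpha=1+(n\log q+\log(2/\epsilon))/d$.

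Take $V$ from Theorem 3 with this $\alpha$ and accuracy $\epsilon/2$. Then
$$\begin{aligned}opt(f,n)&=\mathbb E\min_a\sum_y\ell(a,y)\,T_\nu f_y(x)\\&\ge\mathbb E\min_a\sum_y\ell(a,y)\,T_\nu E_Vf_y(x)-\epsilon\\&\ge\mathbb E\min_a\sum_y\ell(a,y)\,E_Vf_y(x)-\epsilon.\end{aligned}$$
The last step uses concavity of the minimum and rotation invariance of the law of $x$. The final expectation is the risk of the best predictor that depends only on the projection onto $V$. ∎

## C Proof of Theorem 4

Apply Theorem 3 with accuracy $\epsilon/2$, and let $k$ be its dimension bound, rounded up. Under our hypotheses, $k\le d^{1/5}$. After rotating $f$, we can write
$$E_Vf(z)=F(\sqrt d\,z_{\le k}),$$
where $z_{\le k}$ denotes the first $k$ coordinates and $F$ maps $\mathbb R^k$ to the simplex. It remains to cover targets of this form to accuracy $\epsilon/2$.

### C.1 Reducing to Gaussian channels

For a $k\times k$ matrix $Q$ with $\|Q\|\le1$, let $(\xi,\xi')$ be jointly Gaussian with standard marginals and $\mathbb E\,\xi'\xi^\top=Q$. Their mutual information is
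$$\mathcal I(Q)=-\tfrac12\log\det(I-Q^\top Q).$$
Let $\mathcal T$ be the set of functions $z\mapsto\mathbb E[\psi(\xi')\mid\xi=z]$ with $|\psi|\le1$ and $\mathcal I(Q)\le\alpha+1$.

**Lemma 4.** *If $h(z)=H(\sqrt d\,z_{\le k})$ with $|H|\le1$, then*
$$\|h\|_{(\alpha)}^2\le\sup_{\phi\in\mathcal T}|\mathbb E\,H(\xi)\phi(\xi)|+Ck/d.$$

*Proof.* We have
$$\|T_\nu h\|^2=\iint\mathbb E_x[h(Ox)h(O'x)]\,d\nu(O)\,d\nu(O').$$
The product $h(Ox)h(O'x)$ depends on a projection of $x$ of dimension at most $2k$. By Fact 3, its expectation is within $Ck/d$ of $\mathbb E\,H(\xi)H(\xi')$, where $Q$ is the top left block of $O'O^\top$. If $\mathcal I(Q)\le\alpha+1$, this last expectation equals $\mathbb E\,H(\xi)\phi(\xi)$ for some $\phi\in\mathcal T$.

It remains to bound the measure of the other pairs. Put $p=(d-2k-1)/2$. Each $\mathrm{Beta}(a,b)$ variable $X$ in Fact 4 has $a-p\ge1$, so
$$\mathbb EX^{-p}\le\frac{\int_0^1(1-x)^{b-1}dx}{\mathrm B(a,b)}=\frac1{b\,\mathrm B(a,b)}\le2(a+b)^b\le d^k.$$
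Under Haar measure, then, $\mathbb E\,e^{2p\,\mathcal I(Q)}\le d^{k^2}$. By Markov's inequality, the pairs with $\mathcal I(Q)>\alpha+1$ have $\nu\otimes\nu$-measure at most
$$e^{\alpha d}\,d^{k^2}\,e^{-(d-2k-1)(\alpha+1)}\le e^{-d/2}.\qquad∎$$

### C.2 Counting the test functions

In the rest of this appendix, $L^1$ and $L^2$ refer to standard Gaussian measure on $\mathbb R^k$.

**Lemma 5.** *For $\zeta\in(0,1/2]$, the set $\mathcal T$ has a $\zeta$-net $\mathcal T_0\subseteq\mathcal T$ in $L^1$ with*
$$\log|\mathcal T_0|\le Ce^{(1+\delta/2)\alpha}\zeta^{-C}+Ck^2\big(\alpha+\log(k/\zeta)\big).$$

*Proof.* First fix $Q$, with singular values $\sigma_i$. Let $K(z,z')$ be the density of $(\xi,\xi')$ relative to the product of its marginals. After diagonalizing $Q$, the quantity $\log K(\xi,\xi')-\mathcal I(Q)$ becomes a sum of independent terms
$$\tfrac12(\xi_i'^2-\omega_i^2),\qquad\omega_i=\frac{\xi_i'-\sigma_i\xi_i}{\sqrt{1-\sigma_i^2}}.$$
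Factoring the difference of squares shows that the $i$th term is distributed as $\sigma_i$ times a product of two independent standard normals. For $\beta=\delta/2$ we therefore have
$$\mathbb E\,K(\xi,\xi')^\beta=e^{\beta\mathcal I(Q)}\prod_i(1-\beta^2\sigma_i^2)^{-1/2}\le e^{(\beta+\beta^2)\mathcal I(Q)}.$$
Thus $\Pr[K(\xi,\xi')>M]\le\zeta$ for $M=e^{(1+\beta)(\alpha+1)}\zeta^{-1/\beta}$.

The test functions for this $Q$ are the images of functions $|\psi|\le1$ under the integral operator with kernel $K$. Replacing $K$ by $\tilde K=K\mathbf 1\{K\le M\}$ changes each of them by at most $\zeta$ in $L^1$.

Since $0\le\tilde K\le K$, the new operator is a contraction on $L^2$. Its squared Hilbert–Schmidt norm is at most $M$, so it has at most $M/\zeta^2$ singular values above $\zeta$. The image of the unit ball of $L^2$ is therefore covered by $(3/\zeta)^{M/\zeta^2}$ balls of radius $2\zeta$.

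Next we discretize $Q$. When $\mathcal I(Q)\le\alpha+1$, every eigenvalue of the covariance of $(\xi,\xi')$ is at least $\frac12e^{-2(\alpha+1)}$. Two such matrices $Q$ within Frobenius distance $\zeta e^{-2\alpha}/C$ thus give joint laws within total variation distance $\zeta$, by Pinsker's inequality. For each $\psi$, the two test functions are then within $2\zeta$ in $L^1$. The admissible matrices have a net at this scale whose logarithmic size is at most $Ck^2(\alpha+\log(k/\zeta))$.

We have covered $\mathcal T$ by $L^1$ balls of radius $5\zeta$. Moving the centers into $\mathcal T$ and rescaling $\zeta$ proves the lemma. ∎

### C.3 Building the candidates

Take $\zeta=\epsilon^2/(16q^2)$. Start from the constant function $G=(1/q,\dots,1/q)$ on $\mathbb R^k$. A *step* chooses a label $y$, a function $\phi\in\mathcal T_0$ and a sign. It adds $\pm\zeta\phi$ to $G_y$, and then replaces each value $G(z)$ by its Euclidean projection onto the simplex.

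Let $\mathcal G(\alpha,\epsilon)$ consist of the targets $g(z)=G(\sqrt d\,z_{\le k})$ for which $G$ is reachable in at most $\zeta^{-2}$ steps. Then
$$\log|\mathcal G(\alpha,\epsilon)|\le\zeta^{-2}\log(2q|\mathcal T_0|+1)\le e^{(1+\delta)\alpha}(\log d/\epsilon)^C,$$
where powers of $\alpha$ have been absorbed into $Ce^{\delta\alpha/2}$.

Given $F$, take a step with the matching sign whenever $|\mathbb E(F_y-G_y)\phi|>\zeta$ for some $y$ and some $\phi\in\mathcal T_0$. Projection onto the simplex does not increase the distance to $F(z)$. Each step therefore lowers $\mathbb E|F-G|^2$ by more than $2\zeta^2-\zeta^2=\zeta^2$. This quantity starts at most $1$, so the process stops within $\zeta^{-2}$ steps.

When it stops, $|\mathbb E(F_y-G_y)\phi|\le2\zeta$ for all $y$ and all $\phi\in\mathcal T$. By Lemma 4,
$$\|E_Vf-g\|_{(\alpha)}\le q\sqrt{2\zeta+Ck/d}\le\epsilon/2.$$
This proves Theorem 4. ∎

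## D Proof of Theorem 2

Let $M=q^{(1-\delta/2)n/d}$, and let $\chi:\mathbb Z\to[q]$ have independent uniform values. For a unit vector $w$, let $f^w$ be the deterministic target with label
$$\chi\big(\lfloor M\sqrt d\,\langle w,x\rangle\rfloor\big).$$
The targets $f^w$ are the rotations of $f=f^{e_1}$. We bound both risks on average over $\chi$.

### D.1 A learner without the table

The variable $\sqrt d\,x_1$ has density at most $1$, so each slab has probability at most $1/M$. The test point shares a slab with some training point with probability at most $q^{-\delta n/(2d)}$. This is at most $\epsilon/2$ when $n/d$ is large. In all other cases, the test label is uniform and independent of the data. The average risk of the learner is therefore at least $1-1/q-\epsilon/2$.

### D.2 A learner with the table

Fix a small $\eta>0$, depending only on $q,\delta,\epsilon$. Let $w^*$ be the true direction, and let $a(w)$ be the probability that $f^w$ and $f^{w^*}$ agree. For large $d$, Fact 3 shows that $a(w)$ is within $\eta$ of
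$$A(\sigma)=\Pr\big[\chi(\lfloor M\xi\rfloor)=\chi(\lfloor M\xi'\rfloor)\big],$$
where $\xi,\xi'$ are standard normals with correlation $\sigma=\langle w,w^*\rangle$. The difference $\xi-\xi'$ has standard deviation $|w-w^*|$ and is independent of $\xi+\xi'$.

**Nearby directions agree.** Suppose $|w-w^*|\le1$. The fractional part of $M(\xi+\xi')/2$ then has density bounded by an absolute constant. The two floors differ only if $M(\xi+\xi')/2$ is within $M|\xi-\xi'|/2$ of an integer. Hence, for an absolute constant $C_0\ge1$,
$$1-a(w)\le C_0M|w-w^*|+\eta.\tag{8}$$

**Distant directions agree only by chance.** Let $r=1/(\eta^2M)$, which is at most $1$ when $n/d$ is large, and let $\sigma_0=1-r^2/2$. At correlation $\sigma_0$, the floors coincide with probability at most $\Pr[|\xi-\xi'|\le1/M]\le\eta^2$. So $\mathbb E_\chi A(\sigma_0)\le1/q+\eta^2$.

Expanding the indicators of the $q$ labels in Hermite polynomials gives $A(\sigma)=\sum_jb_j\sigma^j$, with $b_j\ge0$ and $b_0\ge1/q$. In particular, $A(\sigma_0)\ge1/q$, and $A(\sigma)\le A(\sigma_0)$ for $|\sigma|\le\sigma_0$. By Markov's inequality, with probability at least $1-\eta$ over $\chi$, the following holds for all $w$ and $w^*$:
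$$a(w)\le1/q+2\eta\qquad\text{whenever }\min(|w-w^*|,|w+w^*|)\ge r.\tag{9}$$
Fix such a table $\chi$.

**The learner.** Let $\mathcal W$ be a maximal $\eta/(C_0M)$-separated subset of $S$. The learner returns the $f^w$, $w\in\mathcal W$, with the least training error.

By a volume comparison, there is a $C_1=C_1(\eta)$ such that $|\mathcal W|\le(C_1M)^d$, and at most $C_1^d$ points of $\mathcal W$ lie within $r$ of $\pm w^*$. By (8), some point of $\mathcal W$ has error at most $2\eta$. Its training error is at most $3\eta$, except with probability $e^{-2\eta^2n}$.

A point covered by (9) has training error at most $3\eta$ with probability at most
$$e^{n\mathsf h(3\eta)}(1/q+2\eta)^{(1-3\eta)n}\le q^{-(1-\delta/4)n},$$
where $\mathsf h$ is the binary entropy and $\eta$ is sufficiently small. Any other point with error above $4\eta$ has training error at most $3\eta$ with probability at most $e^{-2\eta^2n}$. The returned predictor therefore has error above $4\eta$ with probability at most
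$$C_1^d\,q^{-\delta n/4}+(C_1^d+1)\,e^{-2\eta^2n}.$$
This is at most $\eta$ once $n\ge Cd$.

The bound holds for every $w^*$, so $opt(f,n)\le5\eta$ for these tables. Thus $\mathbb E_\chi\,opt(f,n)\le6\eta\le\epsilon/2$. Combining this with Section D.1, the learner without the table has risk at least $opt(f,n)+1-1/q-\epsilon$ on average over $\chi$, and hence for some $\chi$. ∎
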